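\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbG}{\mathbb G}
\newcommand{\cale}{\mathcal E}
\newcommand{\calv}{\mathcal V}
\newcommand{\calw}{\mathcal W}
\newcommand{\calm}{\mathcal M}
\newcommand{\calr}{\mathcal R}

\begin{document}

\title{The conditional log-rank test is exact\\ in fully matched studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
Studies of rare diseases often match a few treated patients to registry controls whose follow-up is different. The conditional log-rank $p$-value for such data is computed as if the $2\times2$ tables at the death times were independent with fixed margins, which they are not. We prove that this $p$-value is nevertheless valid at every sample size, provided that each matched set contains only one treated individual or only one control. Hazards may differ between individuals, and entry and censoring may depend on the treatment and on the past of the matched set. In this generality the condition on the sets is also necessary. The theorem yields exact confidence intervals for the hazard ratio, a finite-sample power formula, and exact sensitivity analyses for inexact matching and hidden confounding. Combined with coarsened exact matching, it gives a test that needs no asymptotic condition for its level and that reaches the Neyman--Pearson power bound when controls are abundant. The proof rests on a convolution identity for stopped Bernoulli sequences.

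\section{Introduction}

Let $\bbG$ be a finite set of individuals, made up of a treatment group $\bbG^1$ and a control group $\bbG^0$. Individual $i$ has a group label $Z^i$, a covariate $X^i$, a survival time $T^i$ and a censoring time $U^i$. We see the earlier of the two times and know which one it is. The question is whether the treatment changes the hazard, once the imbalance in the covariates has been removed by matching.

\citet{by} studied this question for coarsened exact matching (CEM; \citealp{ikp}), with a small treatment group and a large registry of controls. They proved a functional central limit theorem for a weighted log-rank statistic. It requires that the number of treated patients tend to infinity, that the cells shrink fast enough, and that every occupied cell keep a control at risk until the end of the study. In the applications that motivate their work the treated patients are few, and then the normal approximation to a log-rank statistic can be badly wrong \citep{kc}. For instance, a treated patient matched to nine controls is the first to die with probability $0.1$ under the null hypothesis, and the standardized statistic then equals $3$. Permutation tests do not solve the problem, since they require the two groups to be censored alike, and a trial and a registry seldom are.

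There is a classical alternative. The log-rank test combines one $2\times2$ table for each death time \citep{mantel,cox}. If the tables were independent with fixed margins, the number of treated deaths would be a sum of independent hypergeometric variables, whose tails are easy to compute. The test based on these tails is called the conditional log-rank test. It was studied by simulation in \citet{hgs} and \citet{vandin}. The name is misleading: the margins of later tables reveal the outcomes of earlier ones, so the reference law is not a conditional law of the data. For matched pairs the test reduces to the sign test and is exact for an elementary reason. For larger matched sets we know of no finite-sample guarantee.

Other work on small samples and unequal censoring takes different routes. \citet{wlg} permute after imputing from estimated distributions. \citet{ls} give the log-rank test a randomization-based justification, which is asymptotic. The tests of \citet{ts} and \citet{tm} are built from test martingales. They are valid in finite samples and under continuous monitoring, at a cost in power for a single analysis. In the sensitivity analyses of \citet{r02} the censored response is fixed under the null hypothesis, so the treatment may not affect the censoring. \citet{bait} bound population survival curves under hidden confounding.

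In this paper we prove that the conditional log-rank test, without any modification, has its nominal level in every \emph{full matching} \citep{r91}, that is, whenever each matched set has exactly one treated individual or exactly one control. Apart from independence between the sets, we assume only that the deaths have intensities. We also prove that no other matched design has this property. The result holds under one-sided bounds on the hazard ratios, so it covers inexact matching and hidden confounding and also gives lower bounds on the power. A design-based version allows ties.

The main step is to show that a certain class of randomly stopped Bernoulli sums is closed under convolution. The idea of comparing a product law with a mixture of chains, along each of which a $p$-value is calibrated, comes from the proof of Gaffke's conjecture by \citet{vt}. Their theorem is not used. We also use the monotonicity of a log-concave summand given the sum, in the manner of \citet{efron}.

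\section{Conditional log-rank test with CEM}\label{sec:test}

A \emph{matching} is a finite family of disjoint subsets $s$ of $\bbG$, formed from baseline information. It is \emph{full} if each $s$ contains exactly one treated individual or exactly one control. We call this individual the \emph{singleton} of $s$, choosing the treated one in a pair.

CEM partitions the covariate space into cells. A cell with $k\ge1$ treated individuals and $m\ge1$ controls can be divided into $k\wedge m$ sets, each consisting of one member of the smaller group and a nearly equal share of the larger group. This gives a full matching which keeps everyone retained by CEM. In the regime of \citet{by} with two or more continuous covariates, the cells outnumber the treated patients by a power of the sample size. Almost every treated patient is then the only one in its cell, and few cells need to be divided.

Fix a horizon $\tau<\infty$. For each set $s$ and each time in $[0,\tau]$ at which a death is observed in $s$, form a table from the number $d$ of deaths and the numbers $y_1$, $y_0$ of treated individuals and controls at risk in $s$. Let $\gamma=(\gamma_s)$ be positive constants. Attach to the tables independent auxiliary variables $\xi$ with
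\begin{equation}\label{eq:hyper}
P'_\gamma(\xi=x)\ \propto\ \binom{y_1}{x}\binom{y_0}{d-x}\gamma_s^{\,x}.
\end{equation}
Here and below, a prime denotes probability over auxiliary variables with the data held fixed. When $d=1$, $\xi$ is a Bernoulli variable with mean $\gamma_sy_1/(\gamma_sy_1+y_0)$. Let $S$ be the sum of all the $\xi$, and let $O$ be the observed number of deaths among the matched treated individuals. The \emph{conditional log-rank $p$-values} are
\[
\pi^-_\gamma=P'_\gamma(S\le O),\qquad \pi^+_\gamma=P'_\gamma(S\ge O).
\]
A small value of $\pi^-_\gamma$ is evidence that the treatment is beneficial. In a full matching each $\xi$ takes at most two values, so for $K$ tables the $p$-values are computed by convolution in $O(K^2)$ operations.

Write $\cale_\gamma$ and $\calv_\gamma$ for the mean and variance of $S$ under $P'_\gamma$. Put $\calw_\gamma=(O-\cale_\gamma)/\calv_\gamma^{1/2}$, with $\calw_\gamma=0$ if $\calv_\gamma=0$. For $\gamma\equiv1$ this is the usual stratified log-rank statistic.

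\section{Main results}\label{sec:main}

We condition on the baseline information, so that the matching and the labels are nonrandom. Let $N^i_t$ indicate that individual $i$ has been observed to die by time $t$. Let $Y^i_t\in\{0,1\}$ indicate that $i$ is at risk at time $t$; it vanishes after the death of $i$.

\begin{description}
\item[{\bf[C]}]
(i) Each set $s$ has a filtration $\mathbb F^s$ on $[0,\tau]$, and these filtrations are independent.

(ii) For each $s$, $(N^i)_{i\in s}$ is a multivariate $\mathbb F^s$-counting process without simultaneous jumps. The intensity of $N^i$ is $Y^i\lambda^i$, where $Y^i$ and $\lambda^i\ge0$ are $\mathbb F^s$-predictable.
\end{description}

This is the multiplicative intensity model within each set; see \citet{abgk}. It allows right censoring, delayed entry, time-dependent covariates, and follow-up decisions based on what has happened in the set. Nothing is assumed about how the sets resemble one another. We consider the following hypotheses.

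\begin{description}
\item[{$\bf[H^-_\gamma]$}] $\lambda^i_t\ge\gamma_s\lambda^j_t$ whenever a treated individual $i$ and a control $j$ in the same set $s$ are both at risk at $t$.
\item[{$\bf[H^+_\gamma]$}] The same with the inequality reversed.
\item[{$\bf[H_\gamma]$}] Both $[H^-_\gamma]$ and $[H^+_\gamma]$ hold.
\end{description}

\begin{theorem}\label{thm:main}
Suppose that the matching is full and that $[C]$ holds. Under $[H^-_\gamma]$,
\[
P(\pi^-_\gamma\le\alpha)\le\alpha\qquad(0\le\alpha\le1).
\]
Under $[H^+_\gamma]$, the same is true of $\pi^+_\gamma$.
\end{theorem}

The proof is in Section \ref{sec:proofmain}. The next corollary shows that the other calculations one would make for fixed tables are also justified. For $0<\alpha<1$, let $c_\alpha$ be the largest integer with $P'_\gamma(S\le c_\alpha)\le\alpha$, so that $\pi^-_\gamma\le\alpha$ if and only if $O\le c_\alpha$. Let
\[
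\Pi_{\gamma'}=P'_{\gamma'}(S\le c_\alpha)
\]
be the power that the test would have against $\gamma'$ if the margins were fixed.

\begin{corollary}\label{cor}
Suppose that the matching is full and that $[C]$ holds.
\begin{description}
\item[(a)] If $[H_\gamma]$ holds with $\gamma\equiv\theta_0$, then the interval $\{\theta>0:\pi^-_\theta\wedge\pi^+_\theta>\alpha/2\}$ contains $\theta_0$ with probability at least $1-\alpha$.
\item[(b)] Under $[H_\gamma]$, the test is conservative by at most one atom of $S$:
\[
P\big(P'_\gamma(S\le O)\le\alpha\big)\ \le\ \alpha\ \le\ P\big(P'_\gamma(S<O)<\alpha\big).
\]
\item[(c)] For $0\le x\le1$,
\begin{align*}
P(\pi^-_\gamma>\alpha,\ \Pi_{\gamma'}\ge x)&\le 1-x&&\text{under }[H^+_{\gamma'}],\\
P(\pi^-_\gamma\le\alpha,\ \Pi_{\gamma'}\le x)&\le x&&\text{under }[H^-_{\gamma'}].
\end{align*}
\item[(d)] Under $[H_\gamma]$, for every $v>0$,
\[
\sup_x|P(\calw_\gamma\le x)-\Phi(x)|\le0.56\,v^{-1/2}+P(\calv_\gamma<v),
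\]
where $\Phi$ is the standard normal distribution function.
\end{description}
\end{corollary}

Neither the design condition nor the $p$-value can be improved. Call a table \emph{informative} if $y_1y_0>0$. Let $\mathbf p$ be the multiset of the means of the variables $\xi$ in the informative tables, and let $o$ be the number of treated deaths in these tables. For constant $\gamma$, the pair $(\mathbf p,o)$ is equivalent to the stratified partial likelihood.

\begin{theorem}\label{thm:sharp}
\begin{description}
\item[(a)] Suppose that some matched set contains two treated individuals and two controls. Then for each choice of sign there is a model satisfying $[C]$ and $[H_\gamma]$ with $\gamma\equiv1$ in which $P(\pi^\pm_\gamma\le\alpha)>\alpha$ for some $\alpha$.
\item[(b)] Let $\gamma$ be constant. Consider a nonrandomized test that is a function of $(\mathbf p,o)$ and whose rejection region is closed under decreasing $o$. If it has level $\alpha$ for all full matchings and all models satisfying $[C]$ and $[H_\gamma]$, then it rejects only when $\pi^-_\gamma\le\alpha$.
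\end{description}
\end{theorem}

See Section \ref{sec:proofsharp} for the proof.

\begin{remark}
Let $\gamma$ be constant and let $\mathcal L(\theta)=\theta^O/\prod(\theta y_1+y_0)$ be the partial likelihood. For $0<z\le1$, Markov's inequality gives
\[
\pi^-_\gamma\le E'_\gamma[z^{S-O}]=\mathcal L(\gamma)/\mathcal L(z\gamma).
\]
Thus, at a single analysis, the conditional test rejects whenever a one-sided partial likelihood ratio exceeds $1/\alpha$, even if the alternative is chosen after seeing the data. Unlike the test of \citet{ts}, it does not allow the whole study to be stopped on the basis of the pooled outcomes, since that would violate $[C]$\,(i).
\end{remark}

\begin{remark}
The counterexamples for Theorem \ref{thm:sharp}\,(a) use follow-up that depends on the history of the set. We do not know whether the conditional test is valid for general sets when the censoring times are independent of all the survival times. Dividing the sets avoids this question. It costs power when the two groups are of similar size, and Theorem \ref{thm:eff} shows that it costs nothing to first order when controls are abundant.
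\end{remark}

Theorem \ref{thm:main} follows from a statement about coin tossing. Let $r_k\in[0,1]$ and $B_k\in\{0,1\}$, $1\le k\le m$, be random variables. We call $(r_k,B_k)_{k\le m}$ a \emph{single-event sequence} if
\begin{equation}\label{eq:ses}
P(B_k=1\mid r_1,B_1,\dots,r_{k-1},B_{k-1},r_k)=r_k\qquad(1\le k\le m)
\end{equation}
and $r_j=0$ for all $j>k$ on the event $\{B_k=1\}$.

\begin{theorem}\label{thm:coin}
Let $(r_{sk},B_{sk})_k$, for $s$ in a finite set, be independent single-event sequences, and let $\epsilon_s\in\{-1,1\}$ be constants. Given these sequences, let $B'_{sk}$ be independent Bernoulli variables with means $r_{sk}$, and put
\[
D=\sum_s\epsilon_s\sum_k(B'_{sk}-B_{sk}).
\]
Then, for $0\le\alpha\le1$,
\[
P\big(P'(D\le0)\le\alpha\big)\le\alpha\quad\text{and}\quad P\big(P'(D\ge0)\le\alpha\big)\le\alpha.
\]
\end{theorem}

\section{Sufficient conditions under CEM}\label{sec:cem}

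We return to the sampling model of \citet{by}, still conditioning on the covariates and the labels.

\begin{description}
\item[{\bf[A1]}] The variables $T^i$, $U^i$ $(i\in\bbG)$ are all independent, and $T^i$ has hazard $\lambda(t\mid X^i,Z^i)$.
\item[{\bf[A2]}] $\lambda(t\mid x,0)>0$ and $|\log\lambda(t\mid x,0)-\log\lambda(t\mid x',0)|\le L|x-x'|$ for all $t\le\tau$ and all $x,x'$.
\end{description}

The law of $U^i$ is arbitrary and may change with $i$. Condition $[A1]$ implies $[C]$ with $Y^i_t=1_{\{T^i\wedge U^i\ge t\}}$; see \citet[Chapter 1]{fh}. A Lipschitz hazard that is bounded away from zero satisfies $[A2]$. Let $\Delta_s$ be the diameter of $\{X^i:i\in s\}$. Under CEM it is at most the diameter of the cell.

\begin{corollary}\label{cor:cem}
Suppose that the matching is full, that $[A1]$ and $[A2]$ hold, and that $\lambda(t\mid x,1)\ge\lambda(t\mid x,0)$ for all $t$ and $x$. With $\gamma_s=e^{-L\Delta_s}$, we have $P(\pi^-_\gamma\le\alpha)\le\alpha$ for $0\le\alpha\le1$.
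\end{corollary}

\begin{proof}
For a treated $i$ and a control $j$ in $s$,
\[
\lambda(t\mid X^i,1)\ge\lambda(t\mid X^i,0)\ge e^{-L\Delta_s}\lambda(t\mid X^j,0).
\]
Hence $[H^-_\gamma]$ holds, and Theorem \ref{thm:main} applies.
\end{proof}

No condition is placed on the number of treated patients, on the size of the cells, or on controls remaining at risk. Such conditions now affect only the power. To describe the power, consider a sequence of studies with $n$ treated individuals. Let $P_h$ be the law under
\[
\lambda(t\mid x,1)=e^{-h/\sqrt n}\lambda(t\mid x,0)\qquad(h\ge0),
\]
where the control hazard and the censoring laws do not depend on $h$.

\begin{description}
\item[{\bf[B1]}] There are $n$ sets. The set $s$ consists of one treated individual and $M_s\ge0$ controls, and $n^{-1}\sum_s(1+M_s)^{-1}\to0$.
\item[{\bf[B2]}] $\sqrt n\max_s\Delta_s\to0$.
\item[{\bf[B3]}] There are constants $C$ and $c_0>0$ such that $\lambda(t\mid x,0)\le C$, and $P(U^j\ge\tau)\ge c_0$ for all matched controls $j$.
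\item[{\bf[B4]}] $n^{-1}\sum_{i\in\bbG^1}P_0(T^i\le U^i\wedge\tau)\to q>0$.
\end{description}

Condition $[B1]$ allows the number of controls per patient to grow arbitrarily slowly, and $[B2]$ is the condition on the cells used by \citet{by}. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$.

\begin{theorem}\label{thm:eff}
Suppose that $[A1]$, $[A2]$ and $[B1]$--$[B4]$ hold, and that $\sqrt n\max_s|\log\gamma_s|\to0$. Then, for every $h\ge0$,
\[
P_h(\pi^-_\gamma\le\alpha)\to\Phi(h\sqrt q-z_\alpha).
\]
No sequence of tests with asymptotic level $\alpha$ under $P_0$ has a larger limiting power, even if it uses the true control hazard and the true censoring laws.
\end{theorem}

The theorem applies both to $\gamma\equiv1$ and to the choice in Corollary \ref{cor:cem}. Its proof is in Section \ref{sec:proofeff}.

\section{Causal inference}\label{sec:causal}

Matching does not remove hidden confounding. There are two common ways to bound it, and the same $p$-value serves for both.

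The first is to bound its effect on the hazard. Suppose that $[C]$ holds given some unobserved frailties. Suppose also that, if the treatment has no effect, the hazards of two members of a set differ by a factor of at most $\Gamma\ge1$. Then Theorem \ref{thm:main} shows that $\pi^-_{1/\Gamma}$ and $\pi^+_\Gamma$ are valid $p$-values. The censoring may depend on both the frailties and the treatment. By Theorem \ref{thm:sharp}\,(b), this sensitivity analysis is sharp among monotone tests based on the partial likelihood.

The second is to bound its effect on the assignment, as in \citet{r02}. Here the survival times are fixed numbers and the labels are random. The size of each set, and the group to which its singleton belongs, are fixed.

\begin{description}
\item[{\bf[R]}]
(i) The treatment has no effect on the survival times $T^i$. Ties are allowed.

(ii) The singleton of $s$ is $i\in s$ with probability proportional to $\omega_i>0$, where $\omega_i/\omega_j\le\Gamma$ for all $i,j\in s$. The singletons of different sets are chosen independently.

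(iii) Given the labels, the censoring times are independent, and the law of $U^i$ depends only on $Z^i$ and on the set that contains $i$.
\end{description}

\begin{theorem}\label{thm:rand}
Suppose that the matching is full and that $[R]$ holds. Then, for $0\le\alpha\le1$,
\[
P(\pi^-_{1/\Gamma}\le\alpha)\le\alpha\quad\text{and}\quad P(\pi^+_\Gamma\le\alpha)\le\alpha.
\]
\end{theorem}

The proof is in Section \ref{sec:proofmain}. The treatment is allowed to affect the censoring. For $\Gamma=1$ and a full matching, the theorem is a finite-sample counterpart of the large-sample result of \citet{ls}.

\section{Proof of Theorem \ref{thm:coin}}\label{sec:proofcoin}

In this section $X$ and $Y$ denote integer-valued random walks. For nonnegative functions on $\mathbb Z$, write $f\preceq f'$ if $f(y)f'(x)\le f(x)f'(y)$ for all $x<y$. This is the likelihood ratio order.

\begin{lemma}\label{lem:lr}
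\begin{description}
\item[(a)] Let $X$ be an integer plus a sum of independent Bernoulli variables, and let $N\ge0$ be an independent integer-valued variable. If $f$ and $f'$ are the mass functions of $X$ and $X+N$, then $f\preceq f'$.
\item[(b)] Suppose that $f\preceq f'$ and $g\preceq g'$, and that $fg$ and $f'g'$ have finite positive sums. Then
\[
\frac{\sum_{x\ge0}f(x)g(x)}{\sum_xf(x)g(x)}\le\frac{\sum_{x\ge0}f'(x)g'(x)}{\sum_xf'(x)g'(x)}.
\]
\end{description}
\end{lemma}

\begin{proof}
(a) The function $f$ is log-concave and its support is an interval. Hence $f(y)f(x-n)\le f(x)f(y-n)$ for $x<y$ and $n\ge0$. Average over the law of $N$.

(b) Multiplying the two defining inequalities gives $fg\preceq f'g'$. Sum this inequality over $x<0\le y$.
\end{proof}

A \emph{ladder} is a walk $X_0,\dots,X_K$ that starts at a negative integer, has independent Bernoulli increments with nonrandom means $a_1,\dots,a_K\in[0,1]$, and satisfies $X_K\ge0$ almost surely. Let $\mu_k$ be the law of $X_k$, and let $\kappa=\min\{k:X_k\ge0\}$. Then
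\begin{equation}\label{eq:hit}
P(\kappa=k)=a_kP(X_{k-1}=-1)\qquad(1\le k\le K).
\end{equation}
The \emph{output} of the ladder is the random probability measure $\mu_\kappa$, obtained by evaluating the nonrandom sequence $(\mu_k)$ at the random index $\kappa$. We say that a random probability measure on $\mathbb Z$ is \emph{of class $\calm$} if its distribution is a finite mixture of distributions of outputs of ladders.

In the next two proofs, $Y_0,\dots,Y_J$ is a second ladder, independent of $X$. Its increments have means $b_j$, the law of $Y_j$ is $\nu_j$, and $\iota=\min\{j:Y_j\ge0\}$.

\begin{lemma}\label{lem:conv}
If $\mu$ and $\nu$ are independent and of class $\calm$, then $\mu*\nu$ is of class $\calm$.
\end{lemma}

\begin{proof}
It suffices to treat $\mu=\mu_\kappa$ and $\nu=\nu_\iota$. A lattice path from $(0,0)$ to $(K,J)$ with unit steps to the right and upward interleaves the increments of $X$ and $Y$. It therefore defines a ladder, whose value at the vertex $(k,j)$ is $X_k+Y_j$ and has law $\mu_k*\nu_j$. We will construct a random path, independent of the walks, whose ladder first reaches $0$ at $(k,j)$ with probability $P(\kappa=k)P(\iota=j)$. This proves the lemma.

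Put
\[
u_{k,j}=P(X_k+Y_j=-1),\qquad g_{k,j}=P(X_k+Y_j=-1,\ X_k\ge0).
\]
Apply Lemma \ref{lem:lr} to the weights $\mu_k(x)\nu_j(-1-x)$, noting that reflection reverses the order $\preceq$. We obtain $g_{k',j'}/u_{k',j'}\le g_{k,j}/u_{k,j}$ whenever $k'\le k$, $j'\ge j$, and both denominators are positive. For $0\le k<K$ and $0\le j\le J$, define
\[
\phi_{k,j}=\max\{g_{k',j'}/u_{k',j'}:\ k'\le k,\ j'\ge j,\ u_{k',j'}>0\},
\]
with $\max\emptyset=0$. Put $\phi_{K,j}=1$ for $j<J$. Then $\phi$ takes values in $[0,1]$, is nondecreasing in $k$ and nonincreasing in $j$, and satisfies
\begin{equation}\label{eq:phi}
\phi_{k,j}\,u_{k,j}=g_{k,j}.
\end{equation}
For $k=K$, (\ref{eq:phi}) holds because $X_K\ge0$. Since $Y_J\ge0$, we also have $\phi_{k,J}=0$ for $k<K$.

Let $V$ be uniform on $(0,1)$ and independent of the walks. For $k<K$, put $j(k)=\min\{j:\phi_{k,j}\le V\}$, and put $j(K)=J$. This sequence is nondecreasing. Consider the path that climbs in column $k$ to the height $j(k)$ and then, if $k<K$, steps to the right. For $k,j\ge1$, it enters $(k,j)$ from the left with probability $\phi_{k-1,j-1}-\phi_{k-1,j}$, and from below with probability $\phi_{k,j-1}-\phi_{k-1,j-1}$.

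Write $a=a_k$ and $b=b_j$. By (\ref{eq:hit}) and (\ref{eq:phi}), the ladder of the random path first reaches $0$ at $(k,j)$ with probability
\begin{align}
&(\phi_{k-1,j-1}-\phi_{k-1,j})\,a\,u_{k-1,j}+(\phi_{k,j-1}-\phi_{k-1,j-1})\,b\,u_{k,j-1}\notag\\
&\qquad=\phi_{k-1,j-1}\,(a\,u_{k-1,j}-b\,u_{k,j-1})+(b\,g_{k,j-1}-a\,g_{k-1,j}).\label{eq:flow}
\end{align}
Let $u=u_{k-1,j-1}$ and $g=g_{k-1,j-1}$. Let $u'$ and $g'$ be the same two probabilities with the sum equal to $-2$ instead of $-1$, and let $w=P(X_{k-1}=-1,\ Y_{j-1}=-1)$. Conditioning on the last increment gives
\begin{align*}
u_{k-1,j}&=(1-b)u+bu',& g_{k-1,j}&=(1-b)g+bg',\\
u_{k,j-1}&=(1-a)u+au',& g_{k,j-1}&=(1-a)g+a(g'+w).
\end{align*}
Therefore (\ref{eq:flow}) equals
\[
(a-b)\,\phi_{k-1,j-1}\,u+(b-a)g+abw=abw=P(\kappa=k)P(\iota=j).
\]
These probabilities sum to one over $k,j\ge1$, so the vertices on the axes receive no mass.
\end{proof}

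Lemma \ref{lem:conv} combines sequences of the same sign. The next lemma deals with opposite signs.

\begin{lemma}\label{lem:race}
Let $\mu$ and $\nu$ be independent and of class $\calm$. Then, for $0\le\alpha\le1$,
\[
P\big((\mu\otimes\nu)\{(x,y):x\ge y\}\le\alpha\big)\le\alpha.
\]
\end{lemma}

\begin{proof}
Again we may take $\mu=\mu_\kappa$ and $\nu=\nu_\iota$. Lowering $X_0$ and prefixing the same number of increments with mean $1$ does not change the distribution of the output. So we may assume that $X_0<Y_0$.

Put $\pi(k,j)=P(X_k\ge Y_j)$. This is nondecreasing in $k$ and nonincreasing in $j$, and $\pi(0,j)=0$. Hence
\[
k(j)=\max\{k:\pi(k,j)\le\alpha\}\qquad(0\le j\le J)
\]
is well defined and nondecreasing. The probability to be bounded is
\[
Q=P(\kappa\le k(\iota))=\sum_{j=1}^JP(Y_{j-1}=-1,\ Y_j=0,\ X_{k(j)}\ge0).
\]
Define
\[
F(k,j)=P(X_k\ge Y_j,\ Y_{j-1}<0),\qquad F^\circ(k,j)=P(X_k\ge Y_j,\ Y_j<0).
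\]
The $j$th term of $Q$ is $F(k(j),j)-F^\circ(k(j),j)$. Since $F^\circ(k,J)=0$ and $F^\circ(k,0)=\pi(k,0)$, we get
\begin{equation}\label{eq:tele}
Q=\pi(k(0),0)+\sum_{j=1}^J\big\{F(k(j),j)-F^\circ(k(j-1),j-1)\big\}.
\end{equation}

We next compare the increments of $F$ with those of $\pi$. Let $\rho_{k,j}$ be the maximum of
\[
P(Y_{j'}<0\mid X_{k'}+e=Y_{j'})
\]
over all $k'\ge k$, $j'\ge j$ and $e\in\{0,1\}$ for which the conditioning event has positive probability, with $\max\emptyset=0$. Then $\rho$ takes values in $[0,1]$ and is nonincreasing in both indices. By Lemma \ref{lem:lr}, applied to the weights $\mu_{k'}(x-e)\nu_{j'}(x)$, the maximum is attained at $(k',j',e)=(k,j,0)$ whenever $P(X_k=Y_j)>0$. In all cases, therefore,
\begin{align}
P(X_k=Y_j,\ Y_j<0)&=\rho_{k,j}\,P(X_k=Y_j),\label{eq:rho1}\\
P(X_k+1=Y_j,\ Y_j<0)&\le\rho_{k,j}\,P(X_k+1=Y_j).\label{eq:rho2}
\end{align}
By (\ref{eq:rho1}),
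\begin{align}
F(k,j)-F^\circ(k,j-1)&=-b_jP(X_k=Y_{j-1},\ Y_{j-1}<0)\notag\\
&=\rho_{k,j-1}\{\pi(k,j)-\pi(k,j-1)\}.\label{eq:vert}
\end{align}
Conditioning on $Y_j-Y_{j-1}$ and using both (\ref{eq:rho1}) and (\ref{eq:rho2}), we also have
\begin{align}
F(k+1,j)-F(k,j)&=a_{k+1}P(X_k+1=Y_j,\ Y_{j-1}<0)\notag\\
&\le\rho_{k,j-1}\,a_{k+1}P(X_k+1=Y_j)\notag\\
&=\rho_{k,j-1}\{\pi(k+1,j)-\pi(k,j)\}.\label{eq:hor}
\end{align}

Now follow the staircase that starts at $(k(0),0)$ and, for $j=1,\dots,J$, steps up to $(k(j-1),j)$ and then moves right to $(k(j),j)$. Let $\pi_0,\dots,\pi_N$ be the values of $\pi$ at its vertices. Every vertex $(k,j)$ has $k\le k(j)$, so every $\pi_n$ is at most $\alpha$.

Each term of the sum in (\ref{eq:tele}) splits into one increment of the form (\ref{eq:vert}) and a number of increments of the form (\ref{eq:hor}). Let $\rho_n$ be the coefficient $\rho_{k,j-1}$ that belongs to the $n$th step. Neither index decreases along the staircase, so $1\ge\rho_1\ge\dots\ge\rho_N\ge0$. With $\rho_0=1$ and $\rho_{N+1}=0$, summation by parts gives
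\[
Q\le\pi_0+\sum_{n=1}^N\rho_n(\pi_n-\pi_{n-1})=\sum_{n=0}^N(\rho_n-\rho_{n+1})\pi_n\le\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
We first reduce to nonrandom coins. Take one single-event sequence of length $m$. Let $Q_k(r_1,\dots,r_{k-1};\cdot)$ be a regular conditional law of $r_k$ given $r_1,\dots,r_{k-1}$ and $B_1=\dots=B_{k-1}=0$. By (\ref{eq:ses}), on the event that the first success occurs at step $k$, the vector $(r_1,\dots,r_k)$ has the subprobability law
\[
r_k\prod_{j<k}(1-r_j)\ \prod_{j\le k}Q_j(r_1,\dots,r_{j-1};dr_j).
\]
On the event of no success, $(r_1,\dots,r_m)$ has the law $\prod_{j\le m}(1-r_j)\,Q_j(r_1,\dots,r_{j-1};dr_j)$.

The same formulas arise from the following experiment. Draw a complete vector $(a_1,\dots,a_m)$ from the kernels $Q_1,\dots,Q_m$. Then toss independent coins with these means until the first success, and put $r_j=B_j=0$ afterwards. We represent all the sequences in this way, independently, and condition on the vectors $(a_k)$. It suffices to prove the theorem under this conditioning.

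For one sequence, consider the ladder with $X_0=-1$ and means $a_1,\dots,a_m,1$. If the first success occurs at step $k\le m$, the $P'$-law of $\sum_j(B'_j-B_j)$ is $\mu_k$. If there is no success, it is $\mu_{m+1}$. These events have the probabilities $P(\kappa=k)$ and $P(\kappa=m+1)$. Thus this $P'$-law is distributed as the output of the ladder.

Let $\mu$ be the convolution of these random laws over the sequences with $\epsilon_s=1$, and let $\nu$ be the convolution over those with $\epsilon_s=-1$. An empty convolution is $\delta_0$, the output of the ladder that moves from $-1$ to $0$ in one step. By Lemma \ref{lem:conv}, $\mu$ and $\nu$ are of class $\calm$, and they are independent. Moreover,
\[
P'(D\ge0)=(\mu\otimes\nu)\{x\ge y\},\qquad P'(D\le0)=(\nu\otimes\mu)\{x\ge y\}.
\]
Lemma \ref{lem:race} now gives both inequalities.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rand} and Corollary \ref{cor}}\label{sec:proofmain}

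Put $\epsilon_s=1$ if the singleton of $s$ is treated, and $\epsilon_s=-1$ otherwise. For the $k$th table of $s$, let $B_{sk}$ indicate that the singleton dies in it, and write $y=y_1+y_0$. The number of treated deaths in the table is $B_{sk}$ if $\epsilon_s=1$, and $d-B_{sk}$ if $\epsilon_s=-1$. In the same way, the variable $\xi$ in (\ref{eq:hyper}) is $B'_{sk}$ or $d-B'_{sk}$, where $B'_{sk}$ is Bernoulli with mean
\begin{equation}\label{eq:nominal}
p_{sk}=\frac{\gamma_s^{\epsilon_s}d}{\gamma_s^{\epsilon_s}d+y-d}
\end{equation}
if the singleton is at risk, and $p_{sk}=0$ otherwise. Hence
\[
S-O=\sum_s\epsilon_s\sum_k(B'_{sk}-B_{sk}).
\]

Suppose that there are variables $r_{sk}$ such that the $(r_{sk},B_{sk})_k$ are independent single-event sequences and
\begin{equation}\label{eq:dom}
\epsilon_s(r_{sk}-p_{sk})\ge0\qquad\text{for all }s,k.
\end{equation}
Then the variable $D$ of Theorem \ref{thm:coin} is stochastically larger than $S-O$, given the data. So $\pi^-_\gamma\ge P'(D\le0)$, and $P(\pi^-_\gamma\le\alpha)\le\alpha$ follows. If (\ref{eq:dom}) is reversed, the same argument applies to $\pi^+_\gamma$. It remains to construct the $r_{sk}$. We fix a set and drop the index $s$.

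\begin{proof}[Proof of Theorem \ref{thm:main}]
Denote the singleton by $\circ$. Let $\bar N=\sum_{i\in s}N^i$ and
\[
R_t=\frac{Y^\circ_t\lambda^\circ_t}{\sum_{i\in s}Y^i_t\lambda^i_t}\qquad(0/0=0).
\]
Let $\sigma_0=0$, and let $\sigma_k$ be the $k$th jump time of $\bar N$, for $1\le k\le\#s$. Put $r_k=R_{\sigma_k}$. If there is no $k$th jump, put $\sigma_k=\infty$ and $r_k=p_k=B_k=0$.

The bounded processes $N^\circ$ and $\int R\,d\bar N$ have the same compensator. For a bounded Borel function $f$, the process
\[
H_t=f(r_1,B_1,\dots,r_{k-1},B_{k-1},R_t)\,1_{\{\sigma_{k-1}<t\le\sigma_k\}}
\]
is predictable. Therefore
\[
E\big[f(r_1,B_1,\dots,r_{k-1},B_{k-1},r_k)(B_k-r_k)\big]=E\int_0^\tau H_t\,(dN^\circ_t-R_t\,d\bar N_t)=0,
\]
which is (\ref{eq:ses}). After the singleton dies, $R_t=0$. So $(r_k,B_k)_k$ is a single-event sequence, and the sequences of different sets are independent by $[C]$\,(i).

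The denominator of $R$ is almost surely positive at the jump times. If the singleton is not at risk, then $r_k=p_k=0$. If it is at risk, $[H^-_\gamma]$ gives $r_k\ge\gamma_s/(\gamma_s+y_0)$ when $\epsilon_s=1$, and $r_k\le1/(1+\gamma_sy_1)$ when $\epsilon_s=-1$. These bounds equal (\ref{eq:nominal}) with $d=1$, so (\ref{eq:dom}) holds. Under $[H^+_\gamma]$ the inequalities are reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
Let $t_1<\dots<t_m$ be the distinct survival times in $[0,\tau]$ of the members of $s$. Put
\[
\calr_k=\{i\in s:T^i\wedge U^i\ge t_k\},\qquad \mathcal D_k=\{i\in\calr_k:T^i=t_k\}.
\]
We index the tables by $k$; a table with $\mathcal D_k=\emptyset$ contributes nothing. Let $\mathcal H_k$ be generated by $\calr_1,\dots,\calr_k$ and the labels of the members outside $\calr_k$. These $\sigma$-fields increase with $k$. Both $B_1,\dots,B_{k-1}$ and the event that the singleton lies in $\calr_k$ are $\mathcal H_k$-measurable.

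Consider an atom of $\mathcal H_k$ on which the singleton lies in $\calr_k$. Let $G_\circ$ and $G$ be the probabilities of $\{U^i\ge t_k\}$ in the group of the singleton and in the other group. For $i\in\calr_k$, the probability that this atom occurs and that $i$ is the singleton equals
\[
\omega_i\,G_\circ\,G^{\#\calr_k-1}
\]
times a factor that does not depend on $i$. Hence, on this atom,
\[
r_k:=P(B_k=1\mid\mathcal H_k)=\frac{\sum_{i\in\mathcal D_k}\omega_i}{\sum_{i\in\calr_k}\omega_i}\in\Big[\frac{d}{d+\Gamma(y-d)},\ \frac{\Gamma d}{\Gamma d+y-d}\Big].
\]
On the other atoms $r_k=0$. Thus $(r_k,B_k)_k$ is a single-event sequence, and different sets give independent sequences. Comparison with (\ref{eq:nominal}) gives (\ref{eq:dom}) for $\gamma\equiv1/\Gamma$, and the reverse inequality for $\gamma\equiv\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The set is an interval because $\pi^-_\theta$ is nonincreasing and $\pi^+_\theta$ is nondecreasing in $\theta$. Apply Theorem \ref{thm:main} to each tail.

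(b) We have $P'_\gamma(S<O)=1-\pi^+_\gamma$ and $P(\pi^+_\gamma>1-\alpha)\ge\alpha$.

(c) If $O>c_\alpha$, then $\pi^+_{\gamma'}\le1-\Pi_{\gamma'}$. If $O\le c_\alpha$, then $\pi^-_{\gamma'}\le\Pi_{\gamma'}$. Apply Theorem \ref{thm:main} with $\gamma'$ in place of $\gamma$.

(d) For independent centered summands with total variance $\calv>0$, the Berry--Esseen theorem bounds the Kolmogorov distance from normality by $0.56\,\calv^{-3/2}$ times the sum of the third absolute moments \citep{shev}. For Bernoulli summands this sum is at most $\calv$, so
\begin{equation}\label{eq:be}
\sup_x\big|P'_\gamma\big(S\le\cale_\gamma+x\calv_\gamma^{1/2}\big)-\Phi(x)\big|\le0.56\,\calv_\gamma^{-1/2}.
\end{equation}
On $\{\calv_\gamma\ge v\}$, it follows that $\calw_\gamma\le x$ implies $\pi^-_\gamma\le\Phi(x)+0.56\,v^{-1/2}$, and that $\calw_\gamma>x$ implies $\pi^+_\gamma\le1-\Phi(x)+0.56\,v^{-1/2}$. Apply Theorem \ref{thm:main} to both events.
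\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proofsharp}

(a) By symmetry it suffices to treat $\pi^+_\gamma$. Let $i_1,i_2$ be treated individuals and $j_1,j_2$ controls in one set. Give them a common constant hazard $\lambda$, and let no one else ever be at risk. Use the following predictable rule.
\begin{enumerate}
\item Begin with $i_1$ and $j_1$ at risk. If $i_1$ dies first, stop.
\item If $j_1$ dies first, let $j_2$ enter. If $j_2$ dies next, stop.
\item If $i_1$ dies next, let $i_2$ enter, and stop at the following death.
\end{enumerate}
Every table has $y_1=y_0=1$. The sequence of deaths $(i_1)$ gives $\pi^+_\gamma=1/2$. So does the sequence $(j_1,i_1,i_2)$, because a binomial variable with parameters $3$ and $1/2$ is at least $2$ with probability $1/2$. As $\lambda\to\infty$, the probabilities of these two sequences tend to $1/2$ and $1/8$. Hence $P(\pi^+_\gamma\le1/2)>1/2$ for large $\lambda$.

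(b) Suppose that the test rejects at $(\mathbf p,o)$. Each element of $\mathbf p$ has the form $\gamma y_1/(\gamma y_1+y_0)$ with $y_1\wedge y_0=1$. For each element, form one set with $y_1$ treated individuals of hazard $\gamma\lambda$ and $y_0$ controls of hazard $\lambda$, and follow it until its first death. As $\lambda\to\infty$, the observed multiset equals $\mathbf p$ with probability tending to one. The number of treated deaths converges in law to a sum $S$ of independent Bernoulli variables with means $\mathbf p$. The test rejects when this number is at most $o$. Its level is therefore at least $P'(S\le o)$, which is the value of $\pi^-_\gamma$ at $(\mathbf p,o)$.\qed

\begin{remark}
With two treated individuals and $y\ge3$ controls, part (a) needs no delayed entry. Stop at the first death if it is in the treatment group, and at the third death otherwise. Put $p_1=2/(y+2)$. A first death in the treatment group has limiting probability $p_1$ and gives $\pi^+_\gamma=p_1$. The sequence (control, treated, treated) has positive limiting probability. With $p_2=2/(y+1)$ and $p_3=1/y$, it gives
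\[
\pi^+_\gamma=p_1+(1-p_1)p_2p_3-p_1(1-p_2)(1-p_3),
\]
which is at most $p_1$ because $y\le(y-1)^2$. For $y=38$ the level $0.05$ is violated.
\end{remark}

\section{Proof of Theorem \ref{thm:eff}}\label{sec:proofeff}

We work under $P_h$. Put $\eta_n=L\max_s\Delta_s$ and $\gamma^\pm=\exp(-h/\sqrt n\pm\eta_n)$. By $[A2]$, both $[H^-_{\gamma^-}]$ and $[H^+_{\gamma^+}]$ hold. By $[B2]$, $\sqrt n\,\eta_n\to0$.

We first show that $\calv^*=\sum_{s,k}r_{sk}(1-r_{sk})$ satisfies $\calv^*/n\to^pq$, where $r_{sk}$ is as in the proof of Theorem \ref{thm:main}. In one set, (\ref{eq:ses}) and $\sum_kB_k\le1$ give
\[
E\Big[\Big(\sum_kr_k\Big)^2\Big]\le2E\Big[\sum_kr_k\sum_{j\ge k}r_j\Big]=2E\Big[\sum_kr_k\sum_{j\ge k}B_j\Big]\le2E\Big[\sum_kr_k\Big]\le2.
\]
The sets are independent, so ${\rm Var}(\calv^*)\le2n$. Next, the mean contribution of one set is
\[
E\int_0^\tau R_t(1-R_t)\,d\bar N_t=P_h(T^\circ\le U^\circ\wedge\tau)-E\int_0^\tau Y^\circ_t\lambda^\circ_tR_t\,dt.
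\]
By $[B3]$, the first term differs from its value under $P_0$ by $O(n^{-1/2})$, uniformly over the sets.

For the second term, let $y_\tau$ be the number of controls in the set who are at risk at $\tau$. For large $n$ we have $\gamma^+\le2$, and hence $R_t\le2/(1+y_\tau)$. Each control is at risk at $\tau$ independently, with probability at least $c_1=c_0e^{-C\tau}$. Comparison with a binomial variable gives
\[
E[(1+y_\tau)^{-1}]\le\{c_1(1+M_s)\}^{-1}.
\]
Now $[B1]$ and $[B4]$ give $E\calv^*/n\to q$, and therefore $\calv^*/n\to^pq$.

If a probability $p$ is regarded as a function of its log odds, its derivative is $p(1-p)$, and the derivative of $\log\{p(1-p)\}$ lies in $[-1,1]$. The log odds of $r_{sk}$, and those of (\ref{eq:nominal}) for $\gamma$ and for $\gamma^\pm$, differ from one another by $O(n^{-1/2})$ uniformly over the informative tables. It follows that
\[
\calv_\gamma/n\to^pq,\qquad\calv_{\gamma^\pm}/n\to^pq,\qquad(\cale_{\gamma^\pm}-\cale_\gamma)/\sqrt n\to^p-hq.
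\]
By (\ref{eq:be}), $c_\alpha=\cale_\gamma-z_\alpha\sqrt{nq}+o_p(\sqrt n)$. A second use of (\ref{eq:be}) gives
\[
\Pi_{\gamma^\pm}\to^px_0:=\Phi(h\sqrt q-z_\alpha).
\]
For small $\varepsilon>0$, apply the first inequality of Corollary \ref{cor}\,(c) with $\gamma'=\gamma^+$ and $x=x_0-\varepsilon$, and the second with $\gamma'=\gamma^-$ and $x=x_0+\varepsilon$. We conclude that $P_h(\pi^-_\gamma\le\alpha)\to x_0$.

For the upper bound, let $A=\sum_{i\in\bbG^1}\int_0^\tau Y^i_t\lambda(t\mid X^i,0)\,dt$. The log likelihood ratio of the data observed on $[0,\tau]$ is
\[
\log\frac{dP_h}{dP_0}=-\frac h{\sqrt n}\,O+(1-e^{-h/\sqrt n})A=-\frac h{\sqrt n}(O-A)-\frac{h^2}{2n}A+o(1).
\]
Under $P_0$, $O-A$ is a sum of $n$ independent, centered and uniformly bounded terms. Its variance is $E_0[A]=E_0[O]=nq+o(n)$, and $A/n\to^pq$. Hence the log likelihood ratio converges in law to $N(-h^2q/2,\,h^2q)$. The Neyman--Pearson lemma and Le Cam's third lemma \citep[Chapters 6 and 15]{vdv} then bound the limiting power of any test of asymptotic level $\alpha$ by $\Phi(h\sqrt q-z_\alpha)$.\qed

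\begin{thebibliography}{20}

\bibitem[Andersen et~al(1993)]{abgk}
Andersen PK, Borgan \O, Gill RD, Keiding N (1993) Statistical models based on counting processes. Springer, New York

\bibitem[Baba and Yoshida(2024)]{by}
Baba T, Yoshida N (2024) Log-rank test with coarsened exact matching. arXiv:2403.16121

\bibitem[Baitairian et~al(2026)]{bait}
Baitairian JB, Sebastien B, Jreich R, Katsahian S, Guilloux A (2026) Doubly valid and doubly sharp sensitivity analysis to unobserved confounding for survival outcomes. arXiv:2609.18713

\bibitem[Cox(1972)]{cox}
Cox DR (1972) Regression models and life-tables. Journal of the Royal Statistical Society B 34:187--220

\bibitem[Efron(1965)]{efron}
Efron B (1965) Increasing properties of P\'olya frequency functions. Annals of Mathematical Statistics 36:272--279

\bibitem[Fleming and Harrington(2005)]{fh}
Fleming TR, Harrington DP (2005) Counting processes and survival analysis. Wiley, New Jersey

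\bibitem[Heinze et~al(2003)]{hgs}
Heinze G, Gnant M, Schemper M (2003) Exact log-rank tests for unequal follow-up. Biometrics 59:1151--1157

\bibitem[Iacus et~al(2011)]{ikp}
Iacus SM, King G, Porro G (2011) Multivariate matching methods that are monotonic imbalance bounding. Journal of the American Statistical Association 106:345--361

\bibitem[Kellerer and Chmelevsky(1983)]{kc}
Kellerer AM, Chmelevsky D (1983) Small-sample properties of censored-data rank tests. Biometrics 39:675--682

\bibitem[Li and Small(2023)]{ls}
Li X, Small DS (2023) Randomization-based test for censored outcomes: a new look at the logrank test. Statistical Science 38:92--107

\bibitem[Mantel(1966)]{mantel}
Mantel N (1966) Evaluation of survival data and two new rank order statistics arising in its consideration. Cancer Chemotherapy Reports 50:163--170

\bibitem[Rosenbaum(1991)]{r91}
Rosenbaum PR (1991) A characterization of optimal designs for observational studies. Journal of the Royal Statistical Society B 53:597--610

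\bibitem[Rosenbaum(2002)]{r02}
Rosenbaum PR (2002) Observational studies, 2nd edn. Springer, New York

\bibitem[Shevtsova(2010)]{shev}
Shevtsova IG (2010) An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82:862--864

\bibitem[ter Schure et~al(2024)]{ts}
ter Schure J, P\'erez-Ortiz MF, Ly A, Gr\"unwald PD (2024) The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. New England Journal of Statistics in Data Science 2:190--214

\bibitem[arXiv:2612.12826(2026)]{tm}
Test martingales for right-censored data (2026). arXiv:2612.12826

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge

\bibitem[Vandin et~al(2015)]{vandin}
Vandin F, Papoutsaki A, Raphael BJ, Upfal E (2015) Accurate computation of survival statistics in genome-wide studies. PLoS Computational Biology 11:e1004071

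\bibitem[Vlassis and Thomas(2026)]{vt}
Vlassis N, Thomas PS (2026) An exact distribution-free test for means of nonnegative random variables. Preprint

\bibitem[Wang et~al(2010)]{wlg}
Wang R, Lagakos SW, Gray RJ (2010) Testing and interval estimation for two-sample survival comparisons with small sample sizes and unequal censoring. Biostatistics 11:676--692

\end{thebibliography}

\end{document}
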